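\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\LP}{\textup{LP}}
\newcommand{\IP}{\textup{IP}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\nf}{nf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
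\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Testing TDI with Small Test-Sets]{Testing Generic Total Dual
Integrality in Time Polynomial in the Test-Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
O'Shea and Seb\H o observed that the test-set of a generic TDI system can be
far smaller than its list of vertices, and that it is often found quickly. We
ask whether the mere existence of a small test-set makes the TDI property easy
to recognize, and we prove that it does. Whether a system is generic and TDI,
that is, whether its normal fan is a unimodular triangulation, can be decided
in time polynomial in the binary size of the system and the number of its
minimal non-faces. This number is at most the cardinality of any test-set. For
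polytopes the algorithm also lists the reduced Gr\"obner basis of the toric
ideal, in incremental polynomial time. The main step is a way of verifying
Buchberger's criterion without carrying out the reductions.

For set packing polytopes of perfect graphs we show that clique separations
split the test-set, whereas for some bipartite graphs every generic
perturbation has an exponentially large one.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $A=[\ba_1\,\cdots\,\ba_n]$ is an integer $d\times n$ matrix whose
columns generate the lattice $\Z^d$, the vector $\bc$ lies in $\Z^n$, and the
polyhedron $Q_\bc:=\{\by\in\R^d:\by A\le\bc\}$ is not empty. These assumptions
can be checked in polynomial time, and a rational $\bc$ is tacitly scaled to
an integer one. We use the notation of O'Shea and Seb\H o \cite{os}, and
Schrijver's book \cite{schrijver} for linear programming. For $\bb\in\Z^d$ put
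$$
\LP_{A,\bc}(\bb):=\textup{minimize}\,\{\,\bc\cdot\bx \,:\, A\bx=\bb,\
\bx\ge\zero\,\}.
$$
Its feasible region is $P_\bb$, and $\IP_{A,\bc}(\bb)$ is the same program over
$\N^n$. The system $\by A\le\bc$ is {\em totally dual integral (TDI)} if each
of these linear programs that is feasible has an integer optimum. The vector
$\bc$ is {\em generic} if each feasible $\IP_{A,\bc}(\bb)$ has just one
optimum.

Every $\by\in Q_\bc$ determines a {\em cell} $\{i\in[n]:\by\cdot\ba_i=c_i\}$.
The cells form the regular subdivision $\Delta_\bc$, which describes the normal
fan of $Q_\bc$. It is a {\em triangulation}, and the system is {\em
non-degenerate}, if the submatrix $A_\sigma$ has independent columns for every
cell $\sigma$. A triangulation is {\em unimodular} if $\det A_\sigma=\pm1$ for
all maximal cells. The system is generic and TDI exactly when $\Delta_\bc$ is a
unimodular triangulation (see \cite{ht}).

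Recognizing TDI systems is coNP-complete by Ding, Feng and Zang \cite{dfz},
even for $\bc=\zero$ by Pap \cite{pap}. It takes polynomial time if $d$ is
fixed \cite{cls}, \cite{acm}, or if $n-d$ is fixed (see \cite{dhs} and
\cite[\S1]{os}). The generic case is singled out in \cite[Problem 3.2]{os}. It
turns out to be coNP-complete as well (Proposition~\ref{prop:hard}), so an
efficient algorithm has to exploit some further feature of the system.

The experiments in \cite[\S4]{os} suggest such a feature. A {\em test-set} is a
finite set of integer vectors $\bt$ with $A\bt=\zero$ and $\bc\cdot\bt>0$, such
that every non-optimal feasible solution $\bx$ of any $\IP_{A,\bc}(\bb)$
satisfies $\bx-\bt\ge\zero$ for one of them. For generic $\bc$, the reduced
Gr\"obner basis of the toric ideal
$I_A=\langle X^\bu-X^\bv: A\bu=A\bv\rangle$ is a minimal test-set \cite{ct},
\cite{thomas}, and the system is TDI if and only if its initial terms are
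square-free \cite[Corollary 8.9]{stu}. O'Shea and Seb\H o examine a polytope
with $288$ vertices and only $6$ test vectors, and they report that such
Gr\"obner bases were computed very quickly for larger set packing problems too.
This leads to our question: {\em is a generic TDI system easy to recognize
whenever it has a small test-set?} The test-set is not given to us, and neither
is its size.

Call $\tau\subseteq[n]$ a {\em face} if it lies in a cell. Following Batyrev
\cite{batyrev} and Cox and von Renesse \cite{cvr}, the inclusionwise minimal
non-faces are called {\em primitive collections}. They are the minimal sets of
inequalities that no point of $Q_\bc$ satisfies simultaneously with equality.
We denote their number by $\mu=\mu(A,\bc)$. Every test-set has at least $\mu$
elements, and a generic TDI system has one with exactly $\mu$
(Remark~\ref{rem:size}). Our main result, in a simplified version, is the
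following.

\medskip

\noindent{\bf Theorem~\ref{thm:main}.} {\em Whether $\Delta_\bc$ is a
unimodular triangulation can be decided in time polynomial in $\mu$ and the
binary size of $(A,\bc)$. If it is one and $Q_\bc$ is a polytope, then the
reduced Gr\"obner basis of $I_A$ with respect to $\bc$ can be listed within the
same time bound.}

\medskip

In the language of toric geometry, the primitive relations of a smooth
projective toric variety can be computed from the inequalities of its polytope
in output-polynomial time.

The algorithm is a completion procedure in the manner of Buchberger, and there
are three obstacles to a polynomial bound. First, completion may create many
vectors that are later discarded. This is easily avoided, because linear
programming lets us create only members of the final basis. Second, completion
needs generators of $I_A$ to start from, and we have none. We prove in
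Section~\ref{sec:tdi} that for the TDI property it is enough to span the kernel
of $A$ over $\R$. The third obstacle is the serious one. The evident bound on
the length of a single reduction is a difference of objective values, which is
exponential in the input size, already for the perturbed set packing systems of
\cite{os}. In Section~\ref{sec:reduction} we show how to verify a reduction, or
else find a missing test vector, without performing the steps.

The closest earlier results are these.

\begin{itemize}
\item[--] For a non-degenerate system one can list the vertices by pivoting
\cite{dyer}, \cite{af} and compute their determinants. This is polynomial in
the input size and the number $f$ of vertices. Here $\mu\le(n-d)f$ always holds
(Remark~\ref{rem:vertices}), while $f\ge2^\mu$ for chordal graphs
(Corollary~\ref{cor:chordal}). So Theorem~\ref{thm:main} is polynomial whenever
this method is, and it can be exponentially faster.
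\item[--] The characterization in \cite[Theorem 2.5]{os} also covers degenerate
systems. To apply it one has to know that $A$ is a Hilbert basis and that the
vectors at hand form a complete test-set. Theorem~\ref{thm:local} needs
neither. Guenin and Tun\c cel \cite{gt} characterize non-degenerate TDI systems
by the integrality of $Q_\bc$ and of $n$ shifted polyhedra, which leaves these
integrality tests to be done.
\item[--] Toric Gr\"obner bases are computed in practice by the methods of
\cite{ct}, \cite{thomas} and \cite{hm}, for which we know of no
output-polynomial bound. Cifuentes and Onn \cite{co} prove NP-hardness of the
general problem, and give algorithms for matrices with special sparsity
patterns. We make no assumption on the dimension, the codimension, the entries
or the sparsity of $A$.
\end{itemize}

Section~\ref{sec:packing} turns to set packing. It accounts for the numbers $6$
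and $288$ above, and it shows that no choice of perturbation keeps the test-set
small for all perfect graphs. Section~\ref{sec:computation} contains further
consequences and the limits of the method.

\section{Generic TDI Systems}\label{sec:tdi}

The aim of this section is to characterize generic TDI systems by a condition
on pairs of vectors. We write $\be_\tau$ for the incidence vector of
$\tau\subseteq[n]$, and $\bt=\bt^+-\bt^-$ for the decomposition of a vector
into its positive and negative parts. A {\em point} is an element of $\N^n$.

Each $\by\in Q_\bc$ has a {\em slack vector} $\bs_\by:=\bc-\by A\ge\zero$. Note
that $\bs_\by\cdot\bt=\bc\cdot\bt$ whenever $A\bt=\zero$. The {\em gap} of a
point $\bx$ is the difference between $\bc\cdot\bx$ and the optimal value of
$\LP_{A,\bc}(A\bx)$. By linear programming duality,
\begin{equation}\label{eq:gap}
\gap(\bx)=\min\{\,\bs_\by\cdot\bx \,:\, \by\in Q_\bc\,\}.
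\end{equation}
Hence $\bx'\le\bx$ implies $\gap(\bx')\le\gap(\bx)$. We call $\bx$ {\em
optimal} if its gap is $0$. By (\ref{eq:gap}) this means that $\supp(\bx)$ is a
face.

If $\LP_{A,\bc}(A\bx)$ has exactly one optimal solution, and this solution is
integer, we denote it by $\bx^*$. When $\Delta_\bc$ is a unimodular
triangulation, $\bx^*$ exists for every point $\bx$.

\begin{lemma}\label{lem:noreturn}
Let $\bw$ be an optimal point and $i\in[n]$. If a point $\bx$ satisfies
$A\bx=A(\bw+\be_i)$ and $\bc\cdot\bx<\bc\cdot(\bw+\be_i)$, then $x_i=0$.
\end{lemma}

\begin{proof}
Otherwise $\bx-\be_i$ would be a solution of $\LP_{A,\bc}(A\bw)$ cheaper than
$\bw$.
\end{proof}

Call $\bt\in\Z^n$ {\em admissible} if $A\bt=\zero$, $\bc\cdot\bt>0$ and
$\bt^+\in\{0,1\}^n$. If $\tau$ is a primitive collection and $\be_\tau^*$
exists, the {\em primitive relation} of $\tau$ is
$\bt_\tau:=\be_\tau-\be_\tau^*$. Lemma~\ref{lem:noreturn}, applied to
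$\bw=\be_{\tau\setminus\{i\}}$ for each $i\in\tau$, gives $\bt_\tau^+=\be_\tau$
(cf.\ \cite[Proposition 3.1]{batyrev}). So primitive relations are admissible.

\begin{remark}\label{rem:size}
For a primitive collection $\tau$, some multiple $k\be_\tau$ is not optimal for
its integer program. A test vector that improves it has a non-optimal positive
part whose support is contained in $\tau$, and so equals $\tau$. Thus every
test-set has at least $\mu$ elements. If $\Delta_\bc$ is a unimodular
triangulation, the $\mu$ primitive relations form a test-set, because the
support of a non-optimal point contains a primitive collection. Their positive
parts are the minimal non-optimal points and their negative parts are optimal,
so they form the reduced Gr\"obner basis.
\end{remark}

Fix a finite set $\G$ of admissible vectors. A {\em step} replaces a point
$\bx$ by a point $\bx-\bt$ with $\bt\in\G$. It is possible exactly when
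$\supp(\bt^+)\subseteq\supp(\bx)$, and it lowers the gap by $\bc\cdot\bt\ge1$.
We say that $\bx$ {\em reduces} to $\bx'$ if zero or more steps lead from $\bx$
to $\bx'$, and that $\bx$ is {\em irreducible} if it allows no step. Optimal
points are irreducible.

For distinct $\bt_1,\bt_2\in\G$ let $\bv$ be the coordinatewise maximum of
$\bt_1^+$ and $\bt_2^+$. The {\em level} of the pair $\{\bt_1,\bt_2\}$ is
$\gap(\bv)$, and its two {\em sides} are $\bv-\bt_1$ and $\bv-\bt_2$. The pair
is {\em resolved} if its sides reduce to a common point. For
$0<\lambda\le\infty$, we call $\G$ {\em $\lambda$-confluent} if all pairs of
level less than $\lambda$ are resolved.

Part (a) of the next lemma is the usual argument of Newman \cite{newman} and
Buchberger. Part (c) is where the positive entries have to be $1$.

\begin{lemma}\label{lem:nf}
Let $\G$ be $\lambda$-confluent.
\begin{enumerate}
\item[(a)] Every point $\bx$ with $\gap(\bx)<\lambda$ reduces to a unique
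irreducible point $\nf(\bx)$.
\end{enumerate}
Write $\bx\approx\bx'$ if both points have gap less than $\lambda$ and
$\nf(\bx)=\nf(\bx')$.
\begin{enumerate}
\item[(b)] If $\bx\approx\bx'$, and $\bu$ is a point such that $\bx+\bu$ and
$\bx'+\bu$ have gap less than $\lambda$, then $\bx+\bu\approx\bx'+\bu$.
\item[(c)] If $k$ is a positive integer and $\gap(k\bx)<\lambda$, then
$\nf(k\bx)=k\nf(\bx)$. In particular $2\bx\approx2\bx'$ implies
$\bx\approx\bx'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) use induction on $\lfloor\gap(\bx)\rfloor$. Suppose that $\bx$ allows
steps by two vectors $\bt_1$ and $\bt_2$. Then $\bx\ge\bv$, with $\bv$ as
above, so the pair has level at most $\gap(\bx)$ and is resolved. Adding
$\bx-\bv$ to the two reductions shows that $\bx-\bt_1$ and $\bx-\bt_2$ reduce
to a common point. By induction $\nf(\bx-\bt_1)=\nf(\bx-\bt_2)$, and (a)
follows.

In (b) both points reduce to $\nf(\bx)+\bu$. In (c) the point $k\bx$ reduces to
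$k\nf(\bx)$, which has the support of $\nf(\bx)$ and is therefore irreducible.
\end{proof}

We will also follow line segments by lattice walks.

\begin{lemma}\label{lem:walk}
Let $\HH\subseteq\G$, and let $\bx,\bx'$ be points such that $\bx-\bx'$ is an
integer combination of $\HH$. Then there is a sequence of integer vectors from
$\bx$ to $\bx'$, with consecutive differences in $\pm\HH$, all of whose members
have the form
$$
(1-\theta)\bx+\theta\bx'+\sum_{\bt\in\HH}\rho_\bt\bt,
\qquad 0\le\theta\le1,\quad|\rho_\bt|\le1 .
$$
\end{lemma}

\begin{proof}
Write $\bx-\bx'=\sum m_\bt\bt$. Follow
$\bx-\sum\textup{sign}(m_\bt)\lfloor\theta|m_\bt|\rfloor\,\bt$ as $\theta$
grows from $0$ to $1$, carrying out simultaneous jumps one after another.
\end{proof}

\begin{theorem}\label{thm:local}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\Delta_\bc$ is a unimodular triangulation.
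\item[(ii)] There is a finite set $\G$ of admissible vectors that spans
$\ker A$ over $\R$ and all of whose pairs are resolved.
\end{enumerate}
If $\G$ is as in \textup{(ii)}, then every point $\bx$ with all coordinates
positive satisfies
\begin{equation}\label{eq:cone}
P_{A\bx}\subseteq\nf(\bx)+\cone(\G).
\end{equation}
If moreover $Q_\bc$ is a polytope, then every point $\bx$ reduces to $\bx^*$,
so $\G$ is a test-set.
\end{theorem}

\begin{proof}
{\bf (i) $\Rightarrow$ (ii)}: Take all primitive relations. Every irreducible
point is then optimal, so every point $\bx$ reduces to $\bx^*$. Hence all pairs
are resolved. For an integer vector $\bu\in\ker A$, the points $\bu^+$ and
$\bu^-$ reduce to the same point, so $\bu$ is in the span of $\G$.

\vspace{.2cm}

\noindent{\bf (ii) $\Rightarrow$ (i)}: We use Lemma~\ref{lem:nf} with
$\lambda=\infty$, and begin with (\ref{eq:cone}). Let $\bx'\in P_{A\bx}$ be
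rational with all coordinates positive. Then $\bx-\bx'$ is a rational
combination of $\G$. Let $k$ be a large multiple of all the denominators
involved. The sequence given by Lemma~\ref{lem:walk} from $k\bx$ to $k\bx'$ is
then non-negative, so any two consecutive members are related by a step. Thus
$\nf(k\bx')=\nf(k\bx)=k\nf(\bx)$, and so $\bx'\in\nf(\bx)+\cone(\G)$. Such
$\bx'$ are dense in $P_{A\bx}$, since $\bx$ is one of them. This proves
(\ref{eq:cone}).

Since $\bc$ is positive on $\cone(\G)\setminus\{\zero\}$, it follows that
$\nf(\bx)$ is the only optimal solution of $\LP_{A,\bc}(A\bx)$ for every
positive point $\bx$.

Now let $\sigma$ be a maximal cell, let $B\subseteq\sigma$ index a basis of
$\R^d$, and let $\bb_0\in\Z^d$. We have $\bb_0=A\bx_0$ for some $\bx_0\in\Z^n$.
Also $A\be_B=A\bp$ for some positive rational $\bp$, because $A\be_B$ is in the
interior of $\cone(A)$. For a suitable large integer $k$, the vector
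$\bx:=\bx_0+k\bp$ is a positive point and $A\bx=\bb_0+kA\be_B$ lies in
$\cone(A_B)$. The solution of $\LP_{A,\bc}(A\bx)$ supported in $B$ is optimal,
so it equals $\nf(\bx)$ and is integer. Hence $\bb_0\in\Z A_B$. As $\bb_0$ was
arbitrary, $\det A_B=\pm1$. If there were $j\in\sigma\setminus B$, then for
$\bb_0=\ba_j$ the point $\be_j+k\be_B$ would be a second optimal solution. So
$\sigma=B$, and (i) holds.

\vspace{.2cm}

Finally let $Q_\bc$ be a polytope. Then $\cone(A)=\R^d$, so there is a positive
point $\bp$ with $A\bp=\zero$. By what we have shown, $\nf(\bp)=\zero$. For any
point $\bx$, the positive point $\bx+\bp$ therefore reduces both to $\bx$ and
to $\bx^*$. Hence $\nf(\bx)=\bx^*$.
\end{proof}

For unbounded $Q_\bc$, the set in (ii) can certify the TDI property without
being a test-set.

\begin{example}\label{ex:wheel}
Let $A$ have nine columns $\bp_i,\bq_i,\br_i$, with $i$ taken modulo $3$. The
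$\bp_i$ and $\bq_i$ are the unit vectors of $\Z^6$ and have cost $0$, and
$\br_i:=\bp_{i+1}+\bq_i-\bp_i$ has cost $1$. The relations
$\bp_i+\br_i=\bp_{i+1}+\bq_i$ give three admissible vectors spanning $\ker A$.
Their positive supports are disjoint, so all pairs are resolved, and the system
is TDI. But $\br_1+\br_2+\br_3=\bq_1+\bq_2+\bq_3$, so the incidence vector of
$\{\br_1,\br_2,\br_3\}$ is irreducible and not optimal.
\end{example}

\section{Long Reductions}\label{sec:reduction}

We now make Theorem~\ref{thm:local} algorithmic. Gaps can be computed by linear
programming. In particular, a primitive collection inside a given non-face can
be found in polynomial time, by deleting elements one at a time. Linear
programming also tells us whether $\bx^*$ exists. We adopt the following
convention: {\em whenever a procedure needs some $\bx^*$ that does not exist, the
whole computation stops and reports, correctly, that $\Delta_\bc$ is not a
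unimodular triangulation.}

In the next two statements $\G$ is a $\lambda$-confluent set of $m$ admissible
vectors, $\lambda$ is a positive rational, and
$$
L:=2m+n+1,\qquad \delta:=\lambda/(2L+3).
$$
We first treat points of gap at most $\delta$, and then bridge the polynomial
factor between $\delta$ and $\lambda$.

Let $\bw$ be a point with $\gap(\bw)\le\delta$, and let $\bz:=\bw^*$. Choose a
slack vector $\bs$ with $\bs\cdot\bw=\gap(\bw)$. Then $\bs\cdot\bz=0$. Call
$\bt\in\G$ {\em light} if $\bs\cdot\bt^+\le\delta$. As $\bs\cdot\bt>0$, a light
vector also satisfies $\bs\cdot\bt^-\le\delta$. The {\em closure} of a subset
of $[n]$ is obtained by repeating the following for as long as the set grows:
if the set contains $\supp(\bt^+)$ or $\supp(\bt^-)$ for a light $\bt$, add
$\supp(\bt)$ to it.

\begin{lemma}\label{lem:small}
The point $\bw$ reduces to $\bz$ if and only if
\begin{enumerate}
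\item[(i)] $\supp(\bw)$ and $\supp(\bz)$ have the same closure $S$, and
\item[(ii)] $\bw-\bz$ is an integer combination of the set $\HH$ of light
vectors with support in $S$.
\end{enumerate}
\end{lemma}

Conditions of this shape are familiar from radical binomial ideals \cite{es}
and from Fraca and Haddad's reachability criterion for continuous Petri nets
\cite{fh}. The new point is that they describe integer reductions, although
confluence is known only up to a polynomial multiple of $\delta$.

\begin{proof}
The value $\bs\cdot\bx$ decreases along a reduction starting at $\bw$. So each
of its steps, from $\bx$ to $\bx-\bt$, has
$\bs\cdot\bt^+\le\bs\cdot\bx\le\delta$, and $\bt$ is light. Since
$\bx\ge\bt^+$ and $\bx-\bt\ge\bt^-$, the supports of $\bx$ and $\bx-\bt$ have
the same closure, and it contains $\supp(\bt)$. Thus (i) and (ii) are
necessary.

Assume now (i) and (ii). Call a point $\kappa$ {\em cheap} if
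$\bs\cdot\kappa\le L\delta$, and call it a {\em catalyst} if it is cheap and
$\bw+\kappa\approx\bz+\kappa$. Every point $\bx$ that occurs below has
$\bs\cdot\bx\le(2L+2)\delta<\lambda$. By (\ref{eq:gap}), Lemma~\ref{lem:nf}
applies to all of them.

\vspace{.1cm}

\noindent{\bf Claim 1}: {\em $\kappa_0:=\sum_{\bt\in\HH}(\bt^++\bt^-)$ is a
catalyst.}

We have $\bs\cdot\kappa_0\le2m\delta$. By (ii), Lemma~\ref{lem:walk} gives a
sequence from $\bw+\kappa_0$ to $\bz+\kappa_0$. Its members are non-negative by
the choice of $\kappa_0$, and their products with $\bs$ are at most
$\delta+2m\delta+m\delta$. Consecutive members are related by a step, so all of
them have the same normal form.

\vspace{.1cm}

\noindent{\bf Claim 2}: {\em If $\kappa$ is a catalyst, then so is every cheap
$\kappa'$ with $\supp(\kappa')\supseteq\supp(\kappa)$.}

Let $\bh:=\lceil\kappa/2\rceil$, coordinatewise, so that
$\bh\le\kappa\le2\bh$. Add $\bw+2\bh-\kappa$ to both sides of
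$\bw+\kappa\approx\bz+\kappa$, and then do the same with $\bz+2\bh-\kappa$. By
Lemma~\ref{lem:nf}(b),
$$
2\bw+2\bh\;\approx\;\bw+\bz+2\bh\;\approx\;2\bz+2\bh .
$$
By Lemma~\ref{lem:nf}(c), $\bh$ is a catalyst. Repeating the halving shows that
$\be_{\supp(\kappa)}$ is a catalyst. Since $\kappa'\ge\be_{\supp(\kappa)}$, the
claim follows from Lemma~\ref{lem:nf}(b).

\vspace{.1cm}

\noindent{\bf Claim 3}: {\em Both $\bw$ and $\bz$ are catalysts.}

Each $i\in S$ lies in the support of $\bw$ or of a light vector, so
$s_i\le\delta$. Hence $\be_T$ and $\be_T+\bt^\pm$ are cheap for all
$T\subseteq S$ and all light $\bt$. By Claims 1 and 2, $\be_S$ is a catalyst.

We now run the construction of the closure backwards. One stage of it enlarges
a set $T$ to $T'=T\cup\supp(\bq)$, where $\{\bp,\bq\}=\{\bt^+,\bt^-\}$ for a
light $\bt$ and $\supp(\bp)\subseteq T$. Suppose that $\be_{T'}$ is a catalyst.
By Claim 2 so is $\be_T+\bq$. Exchanging $\bq$ for $\bp$ is a step or the
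reverse of one, so
$$
\bw+\be_T+\bp\approx\bw+\be_T+\bq\approx\bz+\be_T+\bq\approx\bz+\be_T+\bp .
$$
Thus $\be_T+\bp$ is a catalyst, and by Claim 2 so is $\be_T$. By (i) we can
descend in this way from $S$ to $\supp(\bw)$, and also to $\supp(\bz)$. One
more use of Claim 2 proves Claim 3.

\vspace{.1cm}

Claim 3 says that $2\bw\approx\bw+\bz\approx2\bz$. Hence $\bw\approx\bz$. As
$\bz$ is irreducible, $\nf(\bw)=\bz$.
\end{proof}

Call a point $\bw$ {\em easy} if $\gap(\bw)\le\delta$ and $\bw$ reduces to
$\bw^*$. Linear diophantine systems can be solved in polynomial time
\cite[\S5.3]{schrijver}, so Lemma~\ref{lem:small} is a polynomial test for
being easy. The point $\zero$ is easy.

\begin{proposition}\label{prop:descent}
Let $\bu$ be a point with $\gap(\bu)<\lambda$. In time polynomial in the binary
size of $(A,\bc,\G,\lambda,\bu)$, and subject to our convention, one can either
establish that $\bu$ reduces to $\bu^*$, or find a point that is irreducible
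and not optimal.
\end{proposition}

\begin{proof}
If $\bu$ is easy we are done. Otherwise we run a {\em phase}, which either
finds an irreducible non-optimal point, or finds a point $\bu'$ such that $\bu$
reduces to $\bu'$ and $\gap(\bu')<\gap(\bu)-\delta$. In the latter case we
start again with $\bu'$. Since $\gap(\bu)<(2L+3)\delta$, there are at most
$2L+3$ phases.

A phase sets $\bu_1:=\bu$ and proceeds in rounds. Round $k$ starts with a point
$\bu_k$ that is not easy. Consider the chain from $\zero$ to $\bu_k$ that
raises the coordinates one unit at a time, in the order $1,\ldots,n$. Its first
member is easy and its last is not. So bisection finds two consecutive members
$$
\bw_k\quad\text{and}\quad\bv_k:=\bw_k+\be_{i_k}\le\bu_k
$$
such that $\bw_k$ is easy and $\bv_k$ is not. (This needs no monotonicity: we
always keep an interval whose lower end is easy and whose upper end is not.)
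Put $\bx_k:=\bw_k^*+\be_{i_k}$, and note that $\bv_k$ reduces to $\bx_k$.

\begin{itemize}
\item[--] If $\bx_k$ is optimal, so that $\bx_k=\bx_k^*$, the phase ends.
\item[--] If $\bx_k$ is irreducible and not optimal, we output it.
\item[--] Otherwise we make one step from $\bx_k$ and call the result
$\bu_{k+1}$. If $\bu_{k+1}$ is easy the phase ends. If not, round $k+1$ begins.
\end{itemize}

Put $\br_j:=\bu_j-\bv_j\ge\zero$. For $j<k$ the point $\bu_j$ reduces to
$\br_j+\bu_{j+1}$. Consequently, for $j\le k$,
\begin{equation}\label{eq:nested}
\bu_j\ \text{ reduces to }\ \br_j+\cdots+\br_k+\bv_k .
\end{equation}

Suppose that the phase ends in round $k$. Then $\bv_k$ reduces to $\bv_k^*$.
Since $\bv_k$ is not easy, this forces $\gap(\bv_k)>\delta$. By
(\ref{eq:nested}), the point $\bu':=\br_1+\cdots+\br_k+\bv_k^*$ has the
required properties.

Next we show that a phase has at most $n$ rounds. Let $j<k$. One step leads
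from $\bx_j$ to $\bu_{j+1}$, so by (\ref{eq:nested}) the point
$\bx:=\br_{j+1}+\cdots+\br_k+\bv_k$ satisfies $A\bx=A\bx_j$ and
$\bc\cdot\bx<\bc\cdot\bx_j$. As $\bx_j=\bw_j^*+\be_{i_j}$,
Lemma~\ref{lem:noreturn} shows that coordinate $i_j$ of $\bx$ is zero.
Coordinate $i_k$ of $\bx$ is positive. So the indices $i_1,i_2,\ldots$ are
distinct.

It remains to bound the numbers. By Cramer's rule there is a $D\ge1$, of binary
size polynomial in that of $A$ and $\G$, such that neither a step nor the
replacement of a summand $\bw$ by $\bw^*$ multiplies the $\ell_1$-norm of a
point by more than $D$. A phase performs at most $2n+1$ such operations. So all
points that occur have norm at most $D^{(2n+1)(2L+3)}\|\bu\|_1$. They therefore
have polynomial size, and each bisection uses polynomially many tests.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $(A,\bc)$, decides whether $\Delta_\bc$ is a
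unimodular triangulation. For every $k$, within time polynomial in $k$ and the
binary size of the input, it has either finished or found $k$ distinct
primitive collections. In particular, its running time is polynomial in $\mu$
and the size of the input.

When the answer is positive, it returns a set $\G$ of primitive relations
satisfying Theorem~\ref{thm:local}\textup{(ii)}. If $Q_\bc$ is a polytope, or
if binomials $X^\bu-X^\bv$ generating $I_A$ are supplied with the input, then
$\G$ consists of all primitive relations.
\end{theorem}

\begin{proof}
{\bf Start.} Find a vertex of $Q_\bc$, with cell $\sigma$ and slack vector
$\bs$. If $|\sigma|>d$, answer NO. Otherwise, for each $i\notin\sigma$, find a
primitive collection in the non-face $\sigma\cup\{i\}$. It contains $i$. Let
$\bt_i$ be its primitive relation, and let $\G:=\{\bt_i:i\notin\sigma\}$.

The matrix $\big(s_j(\bt_i)_j\big)_{i,j\notin\sigma}$ has a positive diagonal,
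non-positive entries elsewhere, and positive row sums
$\bs\cdot\bt_i=\bc\cdot\bt_i$. It is thus strictly diagonally dominant, and
hence non-singular. So the $n-d$ vectors of $\G$ span $\ker A$.

\vspace{.2cm}

\noindent{\bf Scan.} Go through the pairs of $\G$ in order of non-decreasing
level. When a pair of level $\lambda$ is reached, all earlier pairs are known
to be resolved, so $\G$ is $\lambda$-confluent. Both sides of the pair have gap
less than $\lambda$, and we apply Proposition~\ref{prop:descent} to them. If
both reduce to their common optimum, the pair is resolved and we move on.

Otherwise we obtain an irreducible non-optimal point. Find a primitive
collection $\tau$ in its support. By irreducibility, $\bt_\tau$ is not yet in
$\G$. Add it, and begin a new scan. If a scan is completed, answer YES.

\vspace{.2cm}

Every negative answer is correct by construction, and a positive answer is
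correct by Theorem~\ref{thm:local}. Each primitive relation has size polynomial
in that of $A$. So a scan takes time polynomial in $|\G|$ and the input size,
and every scan except the last adds a new primitive relation. This gives the
time bound.

If $Q_\bc$ is a polytope, then $\G$ is a test-set by Theorem~\ref{thm:local}.
By Remark~\ref{rem:size} it contains all $\mu$ primitive relations.

If generators $X^\bu-X^\bv$ are supplied, we extend each scan. Once all pairs
are resolved, $\G$ is $\lambda$-confluent for every $\lambda$, and we apply
Proposition~\ref{prop:descent} to all the exponents $\bu$ and $\bv$. An
irreducible non-optimal point is handled as before. If none appears, then
$\nf(\bu)=\nf(\bv)$ for every generator. By Lemma~\ref{lem:nf}(b), the linear
map $X^\bx\mapsto X^{\nf(\bx)}$ then vanishes on $I_A$. Hence
$\nf(\bx)=\nf(\bx^*)=\bx^*$ for every point $\bx$, and $\G$ is again a
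test-set.
\end{proof}

\section{Set Packing}\label{sec:packing}

Let $A=[M\ {-I_d}]$, where $M$ is a $0$--$1$ matrix without zero rows or
columns, and let $\bc=({\bf 1},\zero)$. Then $Q_\bc$ is a set packing polytope.
We view the columns of $M$ as subsets of $V:=[d]$ and call them {\em cliques}.
The other columns are {\em slack columns}.

Fix any order of the columns of $A$. There is a vector $\bc'$ of polynomial
size, the {\em lexicographic perturbation}, such that the only optimum of
$\LP_{A,\bc'}(\bb)$ is the lexicographically largest optimum of
$\LP_{A,\bc}(\bb)$. O'Shea and Seb\H o \cite[Theorem 3.1 and Remark 3.8]{os}
proved that $Q_\bc$ is integral if and only if $\Delta_{\bc'}$ is a unimodular
triangulation. With Theorem~\ref{thm:main} this gives a perfectness test that
uses only linear programs and linear diophantine equations.

\begin{corollary}\label{cor:perfect}
In time polynomial in $n$ and $\mu(A,\bc')$ one can decide whether the set
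packing polytope $Q_\bc$ is integral and, if it is, list the reduced Gr\"obner
basis of $I_A$ with respect to $\bc'$.
\end{corollary}

It is remarked in \cite[\S4]{os} that both graphs discussed there decompose
along cliques. We show that such decompositions keep the test-set small.

Let $\emptyset=V_0\subset V_1\subset\cdots\subset V_r=V$. The {\em block} $J_j$
consists of the columns of $A$ whose support lies in $V_j$ but not in
$V_{j-1}$. Call the chain a {\em clique decomposition} if for each $j\ge2$
there is a clique $C_j\subseteq V_{j-1}$ that contains $K\cap V_{j-1}$ for
every clique $K$ of $J_j$.

\begin{proposition}\label{prop:blocks}
Let $Q_\bc$ be integral, let a clique decomposition be given, and order the
columns so that the blocks appear as $J_1,\ldots,J_r$. Then every primitive
collection of $\Delta_{\bc'}$ lies in a single block. In particular
$\mu(A,\bc')\le\sum_j2^{|J_j|}$.
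\end{proposition}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. Put
$U:=V\setminus V_{r-1}$, $C:=C_r$ and $J:=J_1\cup\cdots\cup J_{r-1}$.

\vspace{.1cm}

\noindent{\bf Claim}: {\em If $\bx$ is $\bc'$-optimal and supported in $J_r$,
then $\bb:=A\bx$ is determined by its restriction to $U$.}

The support of $\bb$ lies in $U\cup C$. Let $\alpha$ be the maximum of
$\sum_{u\in U}b_uy_u$ over the integer vectors $\by\in Q_\bc$. For $v\in C$ let
$\alpha_v$ be the maximum over those with $y_v=1$. An integer vector of $Q_\bc$
has at most one entry $1$ on $C$, and that entry may be lowered to $0$. So if
$\bb'$ is supported in $U\cup C$ and agrees with $\bb$ on $U$, then by duality
the optimal value of $\LP_{A,\bc}(\bb')$ is
$$
\max\big\{\alpha,\ \max_{v\in C}(\alpha_v+b'_v)\big\}.
$$
Let $\bb^\circ$ be the vector of this kind with $b^\circ_v=\alpha-\alpha_v$ for
$v\in C$. Its value is $\alpha$. The value for $\bb$ is $\alpha+q$ with
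$q\ge0$, and $b_v\le b^\circ_v+q$ on $C$.

To an optimal solution for $\bb^\circ$ add $q$ times the clique $C$, and
$b_v^\circ+q-b_v$ times the slack column of each $v\in C$. This gives a
$\bc$-optimal solution for $\bb$. The lexicographically largest such solution
is $\bx$, which vanishes on the initial segment $J$. So all of them vanish on
$J$. Hence $q=0$ and $\bb=\bb^\circ$, proving the claim.

\vspace{.1cm}

Let $\bx_1$ be a point supported in $J$, and let $\bx_2$ be a $\bc'$-optimal
point supported in $J_r$. Split the $\bc'$-optimum for $A(\bx_1+\bx_2)$ in the
same way, as $\bx_1'+\bx_2'$. Both of its parts are $\bc'$-optimal. The vectors
$A\bx_2$ and $A\bx_2'$ agree on $U$, so by the claim they are equal. Therefore
$\bx_2'=\bx_2$ and $A\bx_1'=A\bx_1$.

If $\bx_1$ is also $\bc'$-optimal, we get $\bx_1'=\bx_1$. So the union of a
face in $J$ and a face in $J_r$ is a face, and each primitive collection lies
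in $J$ or in $J_r$.

Taking $\bx_2=\zero$ instead shows that the faces in $J$ are those of the
smaller system with rows $V_{r-1}$ and columns $J$. By the property of $C$, the
set packing polytope of that system is the face of $Q_\bc$ on which $y_u=0$ for
all $u\in U$. It is integral, and induction applies.
\end{proof}

\begin{corollary}\label{cor:chordal}
Let the columns of $M$ be the $r$ maximal cliques of a chordal graph. For a
suitable order of the columns, $\Delta_{\bc'}$ has exactly $r$ primitive
collections, and they partition $[n]$. Thus $Q_{\bc'}$ is combinatorially a
product of $r$ simplices, and it has at least $2^r$ vertices.
\end{corollary}

\begin{proof}
Chordal graphs are perfect, so $Q_\bc$ is integral. The maximal cliques have an
order $K_1,\ldots,K_r$ in which each $K_j$ with $j\ge2$ meets the union of its
predecessors inside one of them, say $C_j$ \cite{bp}. The sets
$V_j:=K_1\cup\cdots\cup K_j$ form a clique decomposition. The block $J_j$
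consists of $K_j$ and the slack columns of $K_j\setminus V_{j-1}$, which is not
empty.

No block is a face. Indeed, $\be_{J_j}$ produces the incidence vector of
$K_j\cap V_{j-1}$ at cost $1$. For $j=1$ this vector is $\zero$. For $j\ge2$ it
is produced at the same cost by $C_j$ and slack columns of earlier blocks.

A maximal cell has $d=n-r$ elements, so it omits exactly one element of each
block. Every column is omitted by some maximal cell, since $Q_{\bc'}$ is a
full-dimensional polytope. Hence all proper subsets of blocks are faces. By
Proposition~\ref{prop:blocks}, the blocks are the only primitive collections.
\end{proof}

The six generators found for the chordal graph in \cite[\S4]{os} have this
form. Their supports are disjoint and have sizes $3,4,3,2,2,2$. The product of
these sizes is $288$, the number of vertices reported there.

For perfect graphs in general the test-set cannot be kept small, however the
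perturbation is chosen.

\begin{proposition}\label{prop:holes}
Let $M$ be the vertex-edge incidence matrix of a bipartite graph, and let
$\Delta_{\bc''}$ be any triangulation refining $\Delta_\bc$. Then
$\mu(A,\bc'')$ is at least the number of induced cycles of the graph.
\end{proposition}

\begin{proof}
The cell of $\frac12{\bf 1}\in Q_\bc$ is the set of all edges. So if a point
$\bx$ is supported on edges, then all $\bc$-optimal solutions for $A\bx$ are
supported on edges inside $\supp(A\bx)$. The $\bc''$-optimum is one of these
solutions.

Let $F_1,F_2$ be the two perfect matchings of an induced cycle. The vertices
covered by a proper subset of $F_i$ induce a forest, whose edges are linearly
independent columns. So this subset is the only $\bc$-optimal solution of its
program, and it is a face of $\Delta_{\bc''}$. The sets $F_1$ and $F_2$ are not
both faces, since $A\be_{F_1}=A\be_{F_2}$ and $\Delta_{\bc''}$ is a
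triangulation. So one of them is a primitive collection, and it determines the
cycle.
\end{proof}

Replacing each edge of a $k$-cycle by two parallel paths of length two gives a
bipartite graph with $3k$ vertices and at least $2^k$ induced cycles. So no
method that lists the Gr\"obner basis of a perturbed system recognizes
perfection in polynomial time, as the algorithm of \cite{cclsv} does.

\section{Computation}\label{sec:computation}

We close by comparing Theorem~\ref{thm:main} with vertex enumeration, drawing
two consequences, and showing where the theorem stops. We have not tried to
optimize the polynomial bound, and we make no claim about practical running
times.

\begin{remark}\label{rem:vertices}
If $\Delta_\bc$ is a triangulation and $Q_\bc$ has $f$ vertices, then
$\mu\le(n-d)f$, by a standard shelling argument. Choose $\bb$ in the interior
of $\cone(A)$ so that $\by\cdot\bb$ takes distinct values at the vertices. For
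a maximal cell $\sigma$, let $R(\sigma)\subseteq\sigma$ index the negative
entries of $A_\sigma^{-1}\bb$. The vertex of $\sigma$ maximizes $\by\cdot\bb$
among the points of $Q_\bc$ tight on a set $F$ exactly when
$R(\sigma)\subseteq F\subseteq\sigma$.

Given a primitive collection $\tau$, choose $i\in\tau$ so that this maximum for
$F=\tau\setminus\{i\}$ is least, and let it be attained at $\sigma$. If some
$j\in F$ were outside $R(\sigma)$, the maximum for $\tau\setminus\{j\}$ would
be no larger. It would then be attained at $\sigma$ too, giving
$\tau\subseteq\sigma$. Hence $\tau=R(\sigma)\cup\{i\}$ with $i\notin\sigma$,
which proves the bound. Since $f\le\binom nd$, Theorem~\ref{thm:main} contains
the non-degenerate cases of fixed dimension and of fixed codimension.
\end{remark}

A unimodular triangulation $\Delta_\bc$ certifies the TDI property of every
system $\by A\le\tilde\bc$ whose subdivision it refines
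\cite[Proposition 2.9]{os}. These right hand sides form a cone, the nef cone of
toric geometry, which is cut out by the primitive relations \cite{batyrev},
\cite{cvr}. The relations found by our algorithm suffice for this, even when
some are missing as in Example~\ref{ex:wheel}.

\begin{corollary}\label{cor:nef}
Let $\Delta_\bc$ be a unimodular triangulation, and let $\G$ be the set
returned in Theorem~\ref{thm:main}. Then $\Delta_\bc$ refines
$\Delta_{\tilde\bc}$ if and only if $\tilde\bc\cdot\bt\ge0$ for all
$\bt\in\G$. So the facets of the cone of all such $\tilde\bc$ can be found in
time polynomial in $\mu$ and the size of $(A,\bc)$.
\end{corollary}

\begin{proof}
If $\Delta_\bc$ refines $\Delta_{\tilde\bc}$, then each $\bt^-$ is
$\tilde\bc$-optimal, so $\tilde\bc\cdot\bt\ge0$. Conversely, assume these
inequalities and let $\sigma$ be a maximal cell of $\Delta_\bc$. As in the
proof of Theorem~\ref{thm:local}, some multiple $k\be_\sigma$ equals $\nf(\bx)$
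for a positive point $\bx$. By (\ref{eq:cone}) it is $\tilde\bc$-optimal, so
$\sigma$ lies in a cell of $\Delta_{\tilde\bc}$. Redundant inequalities are
removed by linear programming.
\end{proof}

\begin{corollary}\label{cor:flag}
For fixed $k$ one can decide in polynomial time whether $Q_\bc$ is a polytope
and $\Delta_\bc$ is a unimodular triangulation whose primitive collections all
have at most $k$ elements. In particular, smooth polytopes with a flag normal
fan can be recognized from their facet inequalities in polynomial time.
\end{corollary}

\begin{proof}
Check boundedness and run the algorithm. Reject as soon as it finds a primitive
collection with more than $k$ elements. Until then it can find at most
$(n+1)^k$ of them, and if it answers YES it has found them all.
\end{proof}

Unless $\textup{P}=\textup{NP}$, the dependence on $\mu$ cannot be removed.
Testing degeneracy is already NP-complete \cite{ckm}, \cite{dyer}. The
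following reduction, in the same spirit, shows that
\cite[Problem 3.2]{os} stays hard when non-degeneracy is guaranteed.

\begin{proposition}\label{prop:hard}
It is coNP-complete to decide whether $\Delta_\bc$ is a unimodular
triangulation, even if $Q_\bc$ is a polytope, the system is known to be
non-degenerate, and the entries of $A$ lie in $\{0,\pm1,2\}$.
\end{proposition}

\begin{proof}
A bad vertex certifies a negative answer. For hardness take an instance of
subset sum with positive even weights $w_1,\ldots,w_r$ and a positive even
target $W$. Put $N:=1+\sum w_i$. In the variables $y_1,\ldots,y_r,z$, and with
$Y:=\sum y_i$, consider the system
$$
0\le y_i\le w_i,\qquad z\ge-N,\qquad
z\le0,\qquad Y+2z\le W-1,\qquad Y+z\le W .
$$
The three upper bounds on $z$ are the binding ones for $Y\le W-1$, for
$W-1\le Y\le W+1$, and for $Y\ge W+1$, respectively. On the box all three
exceed $-N$. So two inequalities involving $z$ are tight together only if
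$Y=W\pm1$. This number is odd, so $(y_1,\ldots,y_r)$ is then not a corner of
the box.

There are therefore two kinds of vertices, both non-degenerate. At the first
kind, $r-1$ box inequalities and two consecutive upper bounds on $z$ are tight.
Up to sign, the determinant is that of the vectors $(0,1),(1,2)$ or of
$(1,2),(1,1)$, so it is $\pm1$. At the second kind, $r$ box inequalities and
one inequality involving $z$ are tight. Up to sign, the determinant is the
coefficient of $z$ in that inequality. The value $2$ occurs exactly when some
corner of the box has $Y=W$. So $\Delta_\bc$ is unimodular if and only if the
subset sum instance has no solution.
\end{proof}

Theorem~\ref{thm:main} does not decide the TDI property of degenerate systems,
and in general no such extension can be expected: for $\bc=\zero$ we have
$\mu=0$, and the problem is coNP-complete \cite{pap}. That example is a cone,
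however, and we leave the bounded case open.

\begin{problem}
Can the TDI property of a degenerate system defining a full-dimensional
polytope be decided in time polynomial in $\mu$ and the size of the system?
\end{problem}

Our listing procedure also depends on the integrality of the primitive
relations, whereas the primitive collections are purely combinatorial.

\begin{problem}
Can the primitive collections of an arbitrary simple polytope, given by its
inequalities, be listed in output-polynomial time?
\end{problem}

\begin{thebibliography}{99}

\bibitem{acm} D. Applegate, W. Cook and S. T. McCormick, Integral infeasibility
and testing total dual integrality, {\em Oper. Res. Lett.} 10 (1991), 37--41.

\bibitem{af} D. Avis and K. Fukuda, A pivoting algorithm for convex hulls and
vertex enumeration of arrangements and polyhedra, {\em Discrete Comput. Geom.}
8 (1992), 295--313.

\bibitem{batyrev} V. V. Batyrev, On the classification of smooth projective
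toric varieties, {\em Tohoku Math. J.} 43 (1991), 569--585.

\bibitem{bp} J. R. S. Blair and B. Peyton, An introduction to chordal graphs
and clique trees, in {\em Graph Theory and Sparse Matrix Computation},
Springer, 1993, 1--29.

\bibitem{ckm} R. Chandrasekaran, S. N. Kabadi and K. G. Murty, Some NP-complete
problems in linear programming, {\em Oper. Res. Lett.} 1 (1982), 101--104.

\bibitem{cclsv} M. Chudnovsky, G. Cornu\'ejols, X. Liu, P. Seymour and
K. Vu\v skovi\'c, Recognizing Berge graphs, {\em Combinatorica} 25 (2005),
143--186.

\bibitem{co} D. Cifuentes and S. Onn, On the complexity of toric ideals,
arXiv:1902.01484.

\bibitem{ct} P. Conti and C. Traverso, Buchberger algorithm and integer
programming, in {\em AAECC-9}, Lecture Notes in Comput. Sci. 539, Springer,
1991, 130--139.

\bibitem{cls} W. Cook, L. Lov\'asz and A. Schrijver, A polynomial-time test for
total dual integrality in fixed dimension, {\em Math. Programming Stud.} 22
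(1984), 64--69.

\bibitem{cvr} D. A. Cox and C. von Renesse, Primitive collections and toric
varieties, {\em Tohoku Math. J.} 61 (2009), 309--332.

\bibitem{dfz} G. Ding, L. Feng and W. Zang, The complexity of recognizing
linear systems with certain integrality properties, {\em Math. Program.} 114
(2008), 321--334.

\bibitem{dhs} P. Dueck, S. Ho\c sten and B. Sturmfels, Normal toric ideals of
low codimension, {\em J. Pure Appl. Algebra} 213 (2009), 1636--1641.

\bibitem{dyer} M. E. Dyer, The complexity of vertex enumeration methods,
{\em Math. Oper. Res.} 8 (1983), 381--402.

\bibitem{es} D. Eisenbud and B. Sturmfels, Binomial ideals,
{\em Duke Math. J.} 84 (1996), 1--45.

\bibitem{fh} E. Fraca and S. Haddad, Complexity analysis of continuous Petri
nets, {\em Fund. Inform.} 137 (2015), 1--28.

\bibitem{gt} B. Guenin and L. Tun\c cel, Generalizations of total dual
integrality, arXiv:2503.07925.

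\bibitem{hm} R. Hemmecke and P. N. Malkin, Computing generating sets of lattice
ideals and Markov bases of lattices, {\em J. Symbolic Comput.} 44 (2009),
1463--1476.

\bibitem{ht} S. Ho\c sten and R. R. Thomas, Gomory integer programs,
{\em Math. Program.} 96 (2003), 271--292.

\bibitem{newman} M. H. A. Newman, On theories with a combinatorial definition
of ``equivalence'', {\em Ann. of Math.} 43 (1942), 223--243.

\bibitem{os} E. O'Shea and A. Seb\H o, Alternatives for testing total dual
integrality, {\em Math. Program.} 132 (2012), 57--78. Statement numbers refer
to arXiv:0803.2065.

\bibitem{pap} J. Pap, Recognizing conic TDI systems is hard,
{\em Math. Program.} 128 (2011), 43--48.

\bibitem{schrijver} A. Schrijver, {\em Theory of Linear and Integer
Programming}, Wiley, 1986.

\bibitem{stu} B. Sturmfels, {\em Gr\"obner Bases and Convex Polytopes},
Amer. Math. Soc., 1996.

\bibitem{thomas} R. R. Thomas, A geometric Buchberger algorithm for integer
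programming, {\em Math. Oper. Res.} 20 (1995), 864--884.

\end{thebibliography}

\end{document}
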